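# Bidding for Brand Advertising with a Simulated Panel: Approximation Schemes and Memory Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the brand advertising model of Maehara, Narita, Baba and Kawabata, each impression leaves a fading memory trace. The value of a new impression therefore depends on the user's entire exposure history. We ask how much of this history a near-optimal bidder has to keep.

We allow arbitrary non-increasing forgetting curves, given as step functions. We assume that the $n$ impressions draw their curves and prices independently of one another from known finite distributions. It then suffices to simulate $O(1/\epsilon^2)$ copies of each user and to store the time at which each copy will forget the advertisement. The reason is that no adaptive policy can overfit such a panel, however long the campaign is.

For a budget that holds in expectation, this gives an efficient polynomial-time approximation scheme (EPTAS) for the optimal online policy. For each fixed accuracy, the resulting second price strategy stores $O(\log\log n)$ bits per user, and this order is necessary for sufficiently high constant accuracy. The scheme extends to a hard budget when a bounded number of users are active at once, and, with a small further loss, when each user can absorb only a small part of the budget. For the offline problem with any number of users, we obtain a deterministic EPTAS, which improves on the ratio $1-1/e$ given by submodularity.

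## 1 Introduction

**Background and Motivation** A brand campaign succeeds to the extent that people remember it. [Maehara *et al.*, 2018] turned this goal into an optimization problem. Impression $j$ is recalled at time $t$ with probability $p_j(t)$, and a user remembers the advertisement if at least one impression is recalled. The advertiser maximizes the expected number of such users, integrated over time, under a budget. Their analysis treats this objective as a general monotone submodular function. It gives an online algorithm whose competitive ratio depends on bounds on the marginal efficiency, and their offline benchmark is a greedy algorithm with ratio about $1-1/e$.

To compute one bid, their algorithm integrates a product over all the impressions that the user has seen. Planning ahead appears much harder, because the state of a user is then a whole curve, which can take exponentially many values. Later studies of optimal bidding avoid this difficulty by letting only the most recent win matter [Heymann *et al.*, 2023; Fikioris *et al.*, 2024]. That assumption removes the repetition effect for which the model was designed.

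This leads to our question: *to bid almost optimally for a user who forgets, how much must the bidder remember?*

Our answer resembles the questionnaire survey with which the model was validated. The bidder attaches $k$ fictitious respondents to each user. After each win, every respondent draws a random time at which it will forget that impression, and it keeps only the latest such time. The bidder optimizes the awareness of this panel in place of that of the real user. It can watch the panel and react to its luck, so one might expect a bias that grows with the length of the campaign. We prove that this does not happen.

**Contributions** Our results concern non-increasing forgetting curves. The online results assume independent impressions with known distributions, and their benchmark is the best online policy.

- We show that, under every adaptive policy, the expected panel value and the expected advertising effect have relative difference at most $\sqrt{2/k}$. The bound does not depend on the curves or on the number of impressions (Section 2).

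- For a budget in expectation and any number of users, we compute a $(1-\epsilon)$-optimal bidding strategy in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}$ times a polynomial in the input size. Apart from read-only tables, it stores $O(\epsilon^{-2}(\log\log n+\log(1/\epsilon)))$ bits per user. If no user can absorb more than a fraction $\beta$ of the budget, enforcing a hard budget loses at most a further fraction $3\beta^{1/3}$ (Section 3.2).

- For a hard budget, we give an EPTAS when a bounded number of users are active at once. We deduce a deterministic EPTAS for the offline problem with any number of users. Neither result assumes small prices or bounded marginal efficiency (Section 3.3).

- For a budget in expectation, we prove that $\Omega(\log\log n)$ bits are necessary once $\epsilon$ is below an absolute constant (Section 4).

## 2 Problem Formulation

### 2.1 General Framework

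Let $V=\{1,\dots,n\}$ be the impressions, with known arrival times $t_1\le\dots\le t_n$ and known users $u_j$. Let $B$ be the budget. The *outcome* of impression $j$ is a pair $(p_j,c_j)$ consisting of a forgetting curve and a price.

The curve $p_j:\mathbb R\to[0,1]$ vanishes before $t_j$. On $[t_j,\infty)$ it is a non-increasing, right-continuous step function with bounded support. The outcomes are independent over $j$, and each has an explicitly listed finite distribution $\mu_j$. All data are rational, and $N$ denotes the input size.

The outcome $(0,0)$ means that the impression is *absent*, so random visits can be represented. Prices above $B$ are never paid. We treat such outcomes as absent and assume $0\le c_j\le B$.

A *policy* observes $(p_j,c_j)$ and irrevocably decides whether to buy impression $j$, possibly at random. Let $x_j\in\{0,1\}$ be this decision, let $X=\{j:x_j=1\}$, and let $c(X)=\sum_{j\in X}c_j$. A *bidding strategy* is a policy that can be run in a second price auction. It submits a bid $\tilde c_j$ after seeing $p_j$ but not $c_j$, and it buys at price $c_j$ exactly when $\tilde c_j\ge c_j$. A negative bid means abstention.

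A policy *uses $s$ bits per user* if it keeps for each user a record with at most $2^s$ possible values, and if $x_j$ and the new record of $u_j$ depend only on $j$, the outcome, the old record of $u_j$, and fresh random coins.

### 2.2 Objective Function

The advertising effect of [Maehara *et al.*, 2018] is

$$f(X)=\sum_{u}\int_{-\infty}^{\infty}\Big(1-\prod_{j\in X_u}(1-p_j(t))\Big)\,dt, \tag{2.1}$$

where $X_u=\{j\in X:u_j=u\}$. Let $\mathrm{OPT}$ be the maximum of $\mathbb E f(X)$ over policies that always satisfy $c(X)\le B$ (a *hard budget*). Let $\overline{\mathrm{OPT}}$ be the maximum over policies that satisfy $\mathbb E\,c(X)\le B$. The *offline problem* is the case of a hard budget with deterministic outcomes.

Excluding the trivial case, we choose the unit of time so that $\max_j\mathbb E\int p_j=1$. Then $1\le\mathrm{OPT}\le\overline{\mathrm{OPT}}$.

A *lifetime* for the curve $p_j$ is a random variable $T_j\ge0$ with $\Pr[t_j+T_j>t]=p_j(t)$ for $t\ge t_j$. For fixed curves, a fixed set $X$, and independent lifetimes,

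$$f(X)=\sum_u\mathbb E\,\Big|\bigcup_{j\in X_u}[t_j,t_j+T_j)\Big|, \tag{2.2}$$

where $|\cdot|$ denotes length.

The restriction to step functions is mild. Lowering each curve by a factor of at most $1-\epsilon$ loses at most a fraction $\epsilon$ of $f(X)$, as one sees by deleting each interval in (2.2) with probability $\epsilon$. So does removing from each curve a tail with a fraction $\epsilon/n$ of its area. Thus a power law with exponent bounded away from $1$ needs only $O(\epsilon^{-1}\log(n/\epsilon))$ steps.

We now give each user a *panel* of $k$ members. **After** $x_j$ has been decided, we draw fresh independent lifetimes $T_{j,1},\dots,T_{j,k}$ for the curve $p_j$. Later decisions may depend on these draws. The *panel value* is

$$\hat f=\frac1k\sum_u\sum_{a=1}^k\Big|\bigcup_{j\in X_u}[t_j,t_j+T_{j,a})\Big|. \tag{2.3}$$

### 2.3 Properties of the Objective Function

**Statistical Property** The panel value is biased when the policy reacts to the panel. The following theorem bounds the bias.

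**Theorem 1.** *For every policy, even one that observes all the earlier lifetimes,*

$$\big|\mathbb E\hat f-\mathbb E f(X)\big|\le\sqrt{\frac2k\;\mathbb E\hat f\;\mathbb E f(X)}. \tag{2.4}$$

*In particular, if $k\ge2/\epsilon^2$, each of the two expectations is at least $1-\epsilon$ times the other.*

*Proof.* Fix a user $u$ and a time $t$. Put $q_j=x_jp_j(t)$ if $u_j=u$, and $q_j=0$ otherwise. Let $Q_j=\prod_{i\le j}(1-q_i)$. Let $Y_j$ be the fraction of the panel of $u$ for which no interval bought in steps $1,\dots,j$ contains $t$. Put

$$Z_j=Y_j-Q_j,\qquad \pi_j=1-(1-q_j)^2.$$

We have $Y_0=Q_0=1$ and $Z_0=0$.

Let $\mathcal F_j$ contain everything known just before the lifetimes of impression $j$ are drawn, including $q_j$. Given $\mathcal F_j$, the variable $kY_j$ is binomial with parameters $kY_{j-1}$ and $1-q_j$. Hence

$$\begin{aligned}
\mathbb E[Z_j^2\mid\mathcal F_j]&=(1-\pi_j)Z_{j-1}^2+q_j(1-q_j)Y_{j-1}/k,\\
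\mathbb E[Q_jZ_j\mid\mathcal F_j]&=(1-\pi_j)Q_{j-1}Z_{j-1}.
\end{aligned}$$

Since $\mathbb E[q_jY_{j-1}]=\mathbb E[Y_{j-1}-Y_j]$, summing the first identity gives

$$\mathbb E\Big[Z_n^2+\sum_j\pi_jZ_{j-1}^2\Big]\le\frac1k\,\mathbb E[1-Y_n]. \tag{2.5}$$

Summing the second gives $\mathbb E[Q_nZ_n]=-\mathbb E\sum_j\pi_jQ_{j-1}Z_{j-1}$. Therefore

$$\mathbb E Z_n=\mathbb E\Big[(1-Q_n)Z_n-\sum_j\pi_jQ_{j-1}Z_{j-1}\Big]. \tag{2.6}$$

Finally, $\pi_jQ_{j-1}^2=Q_{j-1}^2-Q_j^2$, so

$$(1-Q_n)^2+\sum_j\pi_jQ_{j-1}^2=2(1-Q_n). \tag{2.7}$$

Apply the Cauchy–Schwarz inequality to (2.6), and use (2.5) and (2.7). We obtain

$$|\mathbb E Z_n|\le\sqrt{(2/k)\,\mathbb E[1-Y_n]\,\mathbb E[1-Q_n]}.$$

Summing over $u$ and integrating over $t$ turns $\mathbb E[1-Y_n]$ into $\mathbb E\hat f$ and $\mathbb E[1-Q_n]$ into $\mathbb E f(X)$. A second application of Cauchy–Schwarz gives (2.4). $\square$

The order $k^{-1/2}$ cannot be improved. Buy an impression with curve $\frac12\mathbf 1_{[0,1)}$, and let $Y$ be the fraction of the panel that fails to recall it. Then buy one with curve $\mathbf 1_{[0,1)}$ exactly when $Y>1/2$. The bias is $\mathbb E\max\{Y-1/2,0\}=\Theta(k^{-1/2})$.

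It is also essential to draw the lifetimes after the decision. Suppose that they were drawn in advance for very many impressions with curve $q\mathbf 1_{[0,1)}$. Some impression would be recalled by the whole panel, and buying it alone would give panel value $1$ but effect $q$.

**Algorithmic Property** Impressions arrive in time order, so the part of a member's union in (2.3) that lies in the future is a single interval starting at the present. Its right endpoint, the member's *deadline*, determines all future gains.

This is where monotonicity of the curves matters. With arbitrary integrable curves, (2.1) contains the maximum coverage problem, for which no constant ratio above $1-1/e$ is achievable in polynomial time unless P = NP [Feige, 1998].

## 3 Algorithm

We first restrict the deadlines to a small grid (Section 3.1). We then optimize the panel value under a budget in expectation (Section 3.2) and under a hard budget (Section 3.3).

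### 3.1 Reduction to a Small State Space

Assume that $n\ge3$ and that $1/\epsilon\ge8$ is an integer. Set

$$k=2/\epsilon^2,\qquad\tau=\epsilon/n,\qquad\Lambda=kn^2/\epsilon.$$

Let $\Gamma=\{2^i\tau:0\le i\le\lceil\log_2(\Lambda/\tau)\rceil\}$, and define

$$G_j=\{t_j\}\cup\bigcup_{h\in\Gamma}\big(h\mathbb Z\cap[t_j,\,t_j+3h/\epsilon]\big). \tag{3.1}$$

Each $G_j$ has at most $K=O(\epsilon^{-1}\log(n/\epsilon))$ points. The grids have two properties.

1. If $t_i\le t_j$ and $d\in G_i$, then $\max\{d,t_j\}\in G_j$. Thus a deadline never has to be rounded twice.
2. If $0\le T\le\Lambda$, then $G_j$ meets $[t_j+T,\;t_j+(1+\epsilon)T+\tau]$.

The first is immediate. For the second, take the least $h\in\Gamma$ with $T\le2h/\epsilon$. Then $h=\tau$ or $h<\epsilon T$, and the first multiple of $h$ at or after $t_j+T$ belongs to $G_j$.

For a lifetime $T\le\Lambda$ of impression $j$, let $t_j+T'$ be the first point of $G_j$ at or after $t_j+T$. For $T>\Lambda$, let $T'=T$. Let $p_j'$ be the curve of the rounded lifetime $T'$, and let $f'$ be (2.1) with the curves $p_j'$.

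Stretching all lifetimes by $1+\epsilon$ extends each component of the union in (2.2) by at most $\epsilon$ times its length. Adding $\tau$ to all lifetimes then adds at most $n\tau$. Hence

$$f(X)\le f'(X)\le(1+\epsilon)f(X)+\epsilon. \tag{3.2}$$

Moreover, averaged over the outcome, a rounded lifetime has mean at most $1+\epsilon+\tau\le2$.

From now on, the panels and $\hat f$ use rounded lifetimes. The record of a user is either a vector $d$ of $k$ deadlines or the symbol $\bot$, which means that the user is *retired*.

**Algorithm 1** Bidding with a simulated panel.

1. Set all deadlines to $-\infty$.
2. For $j=1,\dots,n$, let $d$ be the record of $u_j$. If $d=\bot$, abstain. Otherwise do Steps 3–5.
3. Set $d_a\leftarrow\max\{d_a,t_j\}$ for $a=1,\dots,k$.
4. Submit the bid specified in Section 3.2 or 3.3.
5. On a win, draw $T'_{j,1},\dots,T'_{j,k}$ and set $d_a\leftarrow\max\{d_a,t_j+T'_{j,a}\}$ for all $a$. If some $d_a\notin G_j$, set $d\leftarrow\bot$.

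A *panel policy* is Algorithm 1 with Step 4 replaced by an arbitrary decision rule, which may use the price and the whole history. By property 1, the record of $u_j$ lies in $G_j^k\cup\{\bot\}$ after Step 3 and after Step 5. Buying an impression with curve $p$ at record $d$ increases $\hat f$ in expectation by

$$r(d,p)=\frac1k\sum_{a=1}^k\int_{d_a}^\infty p'(t)\,dt. \tag{3.3}$$

**Proposition 2.** *Fix either type of budget, and let $v$ be the corresponding optimum, $\mathrm{OPT}$ or $\overline{\mathrm{OPT}}$. If a feasible panel policy maximizes $\mathbb E\hat f$ among feasible panel policies up to an additive error $\epsilon$, then it satisfies $\mathbb E f(X)\ge(1-7\epsilon)v$.*

*Proof.* Run an optimal policy, and draw lifetimes for all impressions without showing them to it. Theorem 1, applied to the rounded curves, and (3.2) give $\mathbb E\hat f\ge(1-\epsilon)v$.

Now keep simulating this policy, but suppress its purchases for retired users. The result is a feasible panel policy. Retirement requires a lifetime above $\Lambda$. By Markov's inequality, such a lifetime occurs before step $j$ with probability at most $nk/\Lambda=\epsilon/n$. This event is independent of the outcome and the lifetimes of impression $j$. The suppression therefore loses at most $n\cdot(\epsilon/n)\cdot2=2\epsilon$ in expected panel value.

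Since $v\ge1$, the policy in the statement has $\mathbb E\hat f\ge(1-\epsilon)v-3\epsilon\ge(1-4\epsilon)v$. Applying Theorem 1 and (3.2) to it, we obtain

$$\mathbb E f(X)\ge\frac{(1-\epsilon)(1-4\epsilon)v-\epsilon}{1+\epsilon}\ge(1-7\epsilon)v.\qquad\square$$

In the theorems below, $\epsilon$ is rescaled to absorb the factor $7$. To bound running times, note that $K=O(\epsilon^{-2}\ln n)$ and that $(\ln n)^a\le a!\,n$ for every positive integer $a$. Hence, for $m\ge1$,

$$K^{O(mk)}\le2^{O(m\epsilon^{-2}\log(m/\epsilon))}\,n. \tag{3.4}$$

### 3.2 Bid Optimization with a Budget in Expectation

**Theorem 3.** *In time $2^{O(\epsilon^{-2}\log(1/\epsilon))}N^{O(1)}$, one can compute a bidding strategy with $\mathbb E\,c(X)\le B$ and $\mathbb E f(X)\ge(1-\epsilon)\overline{\mathrm{OPT}}$. It uses $O(\epsilon^{-2}(\log\log n+\log(1/\epsilon)))$ bits per user.*

*Proof.* We use the linear program of a constrained Markov decision process [Altman, 1999]. For a panel policy, let $y_j(d)$ be the probability that the record of $u_j$ is $d$ when impression $j$ is decided. Let $z_j(d,p,c)$ be the probability that, in addition, the outcome is $(p,c)$ and the impression is bought. The outcome is independent of the record, so

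$$0\le z_j(d,p,c)\le\mu_j(p,c)\,y_j(d),\qquad z_j(\bot,p,c)=0. \tag{3.5}$$

At the first impression of a user, $y_j$ is the point mass at $(t_j,\dots,t_j)$. If $j'$ is the next impression of $u_j$ after $j$, then

$$y_{j'}(d')=\sum_{d,p,c}\Big[z_j(d,p,c)P^1_j(d'\mid d,p)+\big(\mu_j(p,c)y_j(d)-z_j(d,p,c)\big)P^0_j(d'\mid d)\Big]. \tag{3.6}$$

Here $P^1_j$ and $P^0_j$ are the transition probabilities of Algorithm 1 with and without a purchase. Subject to these constraints, we solve

$$\text{maximize}\ \sum_{j,d,p,c}r(d,p)\,z_j(d,p,c)\qquad\text{subject to}\ \sum_{j,d,p,c}c\,z_j(d,p,c)\le B. \tag{3.7}$$

Every feasible panel policy gives a feasible solution of value $\mathbb E\hat f$. Conversely, by induction on $j$, any feasible solution is realized by buying with probability $z_j(d,p,c)/(\mu_j(p,c)y_j(d))$. Thus (3.7) yields an optimal panel policy.

It remains to remove the dependence on the unseen price. Given $(j,d,p)$, let $\alpha$ be the probability that this policy buys. Buy instead on the cheapest fraction $\alpha$ of the conditional distribution of $c_j$ given $p_j=p$. A random choice between two bids does exactly this. The rewards and transitions do not involve the price, so they are unchanged, and the expected payment does not increase.

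Proposition 2 gives the guarantee. A record takes at most $K^k+1$ values, which gives the memory bound. The program has size $K^{O(k)}N^{O(1)}$, so (3.4) gives the running time. $\square$

In a campaign with many users, each user typically accounts for a tiny part of the budget. A hard budget then costs little.

**Corollary 4.** *Suppose that the total price of each user's impressions is always at most $\beta B$. Then, in the same running time, one can compute a bidding strategy that obeys the hard budget and has $\mathbb E f(X)\ge(1-\epsilon-3\beta^{1/3})\overline{\mathrm{OPT}}$. It stores the same records and the remaining budget.*

*Proof.* Let $\delta=\beta^{1/3}$, and assume $\delta<1/3$. Retire each user at the outset independently with probability $2\delta$, and run the strategy of Theorem 3. The users evolve independently. Their payments $C_u\in[0,\beta B]$ have total mean at most $(1-2\delta)B$ and total variance at most $\beta B^2$.

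Now cap every bid at the remaining budget. Fix a user $u$. If the uncapped run has $\sum_{u'\ne u}C_{u'}\le(1-\delta)B$, its total payment is at most $B$, and the cap changes no auction. By Chebyshev's inequality, this event has probability at least $1-\beta/\delta^2=1-\delta$. It is also independent of the uncapped run for $u$. Hence each user retains at least a fraction $(1-2\delta)(1-\delta)\ge1-3\delta$ of the expected effect. $\square$

### 3.3 Bid Optimization with a Hard Budget

A user is *active* at step $j$ if the user has an impression with index at most $j$ and one with index at least $j$.

**Theorem 5.** *Suppose that at most $m$ users are active at any step. In time $2^{O(m\epsilon^{-2}\log(m/\epsilon))}N^{O(1)}$, one can compute a bidding strategy that obeys the hard budget and has $\mathbb E f(X)\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof.* The state at step $j$ consists of the remaining budget $b\in[0,B]$ and the list $\sigma$ of the records of the active users. There are at most $(K^k+1)^m$ such lists. Following the idea of [Halman *et al.*, 2009], we round values and keep budgets exact.

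Set $W_{n+1}=0$. Given $(j,\sigma)$, let $\sigma^0$ be the next list if we do not buy, and let $\sigma^1$ be the random next list if we buy an impression with curve $p$. Let $d$ be the record of $u_j$ after Step 3. Define

$$\mathrm{Lose}(b)=W_{j+1}(\sigma^0,b),\qquad\mathrm{Win}_p(b)=r(d,p)+\mathbb E\,W_{j+1}(\sigma^1,b),$$

with $\mathrm{Win}_p(b)=-\infty$ if $b<0$ or $u_j$ is retired. Put

$$W_j(\sigma,b)=\tau\Big\lfloor\tau^{-1}\sum_{p,c}\mu_j(p,c)\max\{\mathrm{Lose}(b),\mathrm{Win}_p(b-c)\}\Big\rfloor. \tag{3.8}$$

Without the rounding, this is the Bellman equation for the panel value. By backward induction, $W_j$ is at most $(n-j+1)\tau$ below the optimal remaining panel value. By the same induction, the rule

$$\text{buy if and only if}\quad\mathrm{Win}_p(b-c)\ge\mathrm{Lose}(b) \tag{3.9}$$

earns at least $W_j$ in expectation from step $j$ onward. It never exceeds the budget. Since $n\tau=\epsilon$, Proposition 2 applies.

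Again by induction, $W_j(\sigma,\cdot)$ is a non-decreasing, right-continuous step function with values in $\tau\mathbb Z\cap[0,2n]$. It therefore has at most $2n^2/\epsilon+1$ steps. Each step starts at the start of a step of some $W_{j+1}(\sigma',\cdot)$, possibly shifted by one price. Thus all starting points are sums of at most $n$ prices, and evaluating (3.8) at the candidate points computes $W_j$ exactly. By (3.4), the total time is as claimed.

Finally, $\mathrm{Win}_p$ is non-decreasing and right-continuous. Hence (3.9) is implemented by the bid

$$\tilde c_j=b-\min\{b'\in[0,B]:\mathrm{Win}_p(b')\ge\mathrm{Lose}(b)\},$$

where we abstain if the set is empty. $\square$

**Corollary 6.** *For the offline problem with non-increasing curves and any number of users, a set $X$ with $c(X)\le B$ and $f(X)\ge(1-\epsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\epsilon^{-2}\log(1/\epsilon))}N^{O(1)}$.*

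*Proof.* With deterministic outcomes, $\mathrm{OPT}$ does not depend on the processing order. The arguments above need time order only within each user. We may therefore process the users one after another and apply Theorem 5 with $m=1$.

Before each step, lower $b$ to the start of its step in $W_j(\sigma,\cdot)$. This preserves $W_j$, and hence the guarantee. The policy is now an explicit Markov chain with $K^{O(k)}N^{O(1)}$ states, and each of its paths yields a feasible set.

Since the curves are step functions, $f(X)$ is a weighted sum of polynomially many terms $1-\prod_{j:u_j=u}(1-x_jp_j(t))$. For each term, backward recursion on the chain gives the expected product of the remaining factors from every state. We can thus compute the conditional expectation of $f(X)$ given any initial path. Always moving to a successor that maximizes this expectation produces a set whose value is at least $\mathbb E f(X)$. $\square$

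## 4 Lower Bound

We show that the order $\log\log n$ in Theorem 3 is necessary. The idea is that a good record must reveal the time scale on which the user's current memory will expire. The last step is the information-theoretic argument for one-way comparison of two integers, a problem studied in [Miltersen *et al.*, 1998].

**Theorem 7.** *Let $\epsilon_0=10^{-8}$. For infinitely many $n$, there is a single-user instance on which every policy with $\mathbb E\,c(X)\le B$ and $\mathbb E f(X)\ge(1-\epsilon_0)\overline{\mathrm{OPT}}$ uses at least $(1/2-o(1))\log_2\log_2n$ bits.*

*Proof.* Let $D=2^s$ with $s\ge4$. Subdivide $[0,D^D)$ as a complete $D$-ary tree in which a node of level $i\in\{0,\dots,D\}$ is an interval of length $D^i$. Each node is an impression that arrives at its left endpoint, with ancestors arriving first. When it is present, its curve is the indicator of the interval. A leaf is always present and has price $1$. An internal node is free and is present with probability $1/D$. Since $D^D\le n\le2D^D$, it suffices to prove a lower bound of $s/2$ bits.

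For a leaf $w$, let $I(w)$ be the highest level of a present internal ancestor, or $0$ if there is none. Put $y_w=\mathbf 1\{I(w)=0\}$, and set $B=\mathbb E\sum_wy_w$. Buying all the free impressions and the leaves with $y_w=1$ shows that $\overline{\mathrm{OPT}}=D^D$.

A policy as in the statement has $\mathbb E\sum_wy_w(1-x_w)\le\epsilon_0D^D$. Its budget gives $\mathbb E\sum_w(x_w-y_w)\le0$, so also $\mathbb E\sum_wx_w(1-y_w)\le\epsilon_0D^D$. Thus, for an ordinary run and an independent uniform leaf $w$,

$$\Pr[\mathcal E]\le2\epsilon_0,\qquad\text{where }\mathcal E=\{x_w\ne y_w\}. \tag{4.1}$$

For $i,\ell\in\{1,\dots,D\}$, consider the following experiment.

1. Choose a uniform leaf $v$. Run the policy through impression $v$, conditioned on $I(v)=i$. Let $\sigma$ be the resulting record.
2. A decoder receives $(v,\sigma,\ell)$. Let $A$ be the level-$\ell$ ancestor of $v$. If fewer than $D/16$ children of $A$ lie entirely to the right of $v$, the decoder gives up. This has probability $1/16$.
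3. Otherwise the decoder chooses a uniform leaf $w$ in those children. It continues the run from $\sigma$, conditioned on the absence of the ancestors of $w$ at levels $1,\dots,\ell-1$, and outputs $x_w$.

The decoder needs no further information, since the remaining outcomes are independent of the past. The leaves $v$ and $w$ share their ancestors at levels $\ell$ and above. Hence $y_w=\mathbf 1\{i<\ell\}$, and the output equals this bit unless $\mathcal E$ occurs.

We compare the experiment with a reference distribution, which consists of an ordinary run, an independent uniform leaf $w$, and a uniform leaf $v$ in the level-$\ell$ ancestor of $w$. The restricted choice of $w$ in the experiment increases probabilities by a factor of at most $16$. The two conditioning events are independent and have probabilities at least $1/(eD)$ and $1/e$. Since $16e^2<119$, the probability of a wrong output is at most

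$$119\,D\,\Pr[\mathcal E,\ I(v)=i], \tag{4.2}$$

computed in the reference distribution. There are two cases.

- If $i\ge\ell$, then $I(v)=i$ is equivalent to $I(w)=i$. So (4.2) equals $119D\Pr[\mathcal E,\ I(w)=i]$. This expression does not depend on $\ell$, and by (4.1) its average over all $i$ is at most $238\epsilon_0$.

- If $i<\ell$, let $R$ be the fraction of the level-$i$ nodes in $A$ that are present. Given the run and $w$, the probability that $I(v)=i$ is at most $R$. As $R$ averages at least $D$ independent Bernoulli variables of mean $1/D$, we have $\mathbb E(DR)^2\le2$. By Cauchy–Schwarz and (4.1), the bound (4.2) is at most $238\sqrt{\epsilon_0}$.

Now let $i$ be uniform, and let $\ell$ be any function of $i$. The decoder fails to output $\mathbf 1\{i<\ell\}$ with probability at most

$$1/16+238\epsilon_0+238\sqrt{\epsilon_0}<0.1.$$

Write $i-1$ in binary as $b_1\cdots b_s$, most significant bit first. For each $r$, choose $\ell-1=b_1\cdots b_{r-1}10\cdots0$. Then $b_r=0$ exactly when $i<\ell$. By Fano's inequality, the entropy $H(b_r\mid b_1,\dots,b_{r-1},v,\sigma)$ is at most the binary entropy of $0.1$, which is less than $1/2$.

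The joint distribution of $(i,v,\sigma)$ does not depend on $r$, so the chain rule gives $H(i\mid v,\sigma)\le s/2$. Since $H(i\mid v)=s$, we conclude that $H(\sigma\mid v)\ge s/2$. $\square$

## 5 Related Work

**Bid Optimization Problem** The objective (2.1) is due to [Maehara *et al.*, 2018]. Their online guarantee holds for adversarial inputs against the offline optimum. Ours needs known distributions and is measured against the best online policy, so the two are not comparable.

The closest results on optimal policies are those of [Heymann *et al.*, 2023] and [Fikioris *et al.*, 2024], where the value depends on the time since the last win. The latter work reduces the problem to a small constrained Markov decision process. It also learns unknown distributions, as does [Heymann and Sakhi, 2026], and we do not address learning. In our setting all past wins interact, and each can have its own curve. [Darmasubramanian *et al.*, 2026] schedule identical advertisements under a pairwise exponential penalty, without auctions.

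The conversion of selection rules into second price bids goes back to [Zhou *et al.*, 2008]; see [Amar and Renegar, 2018] for randomized rules. Approximating the best online policy by a relaxation in expectation followed by concentration, as in Corollary 4, is also the approach of [Anari *et al.*, 2019].

**Submodular Maximization and Expected Maxima** To our knowledge, the best previous ratio for the offline problem was the general bound $1-1/e$ [Sviridenko, 2004]. When there is one user and all arrival times coincide, (2.2) is the expected maximum of independent random variables. For that special case under a cardinality constraint, [Chen *et al.*, 2016] gave a PTAS and [Segev and Singla, 2021] gave an EPTAS. [Liu, 2026] gives a PTAS under more general constraints. Corollary 6 extends the existence of an EPTAS to arbitrary prices and arrival times, where the objective is no longer a single maximum.

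**Simulated Populations** Replacing a distribution by finitely many simulated copies is a familiar idea. It underlies particle approximations of partially observable decision processes [Lim *et al.*, 2023], and mean field control makes the same comparison in the opposite direction [Gast *et al.*, 2012]. The general bounds there are additive and depend on the horizon. Martingale arguments also show that random samples resist adaptive adversaries [Ben-Eliezer and Yogev, 2020]. Theorem 1 uses the product form of (2.1) to obtain a bound that is both relative and independent of the horizon, and our approximation schemes rely on both features.

## 6 Conclusion

For non-increasing forgetting curves and independent impressions with known distributions, a user's exposure history can be replaced by $O(1/\epsilon^2)$ simulated deadlines. Under a budget in expectation, the worst-case memory needed for a sufficiently small fixed $\epsilon$ is $\Theta(\log\log n)$ bits per user. The same construction gives a deterministic EPTAS for the offline problem.

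Three questions remain. First, we do not know whether the online problem with a hard budget has an approximation scheme when many users are active at once and individual users can absorb much of the budget. Second, the optimal dependence of the memory on $\epsilon$ is open. Third, our results are theoretical, and the tables are very large for small $\epsilon$. Since Theorem 1 holds for every policy, it also applies to policies trained on a panel by heuristic methods, and it would be useful to test these on bidding logs.

## References

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[Amar and Renegar, 2018] J. Amar and N. Renegar. The second-price knapsack problem: Near-optimal real time bidding in internet advertisement. arXiv:1810.10661, 2018.

[Anari *et al.*, 2019] N. Anari, R. Niazadeh, A. Saberi, and A. Shameli. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. In *EC*, 2019.

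[Ben-Eliezer and Yogev, 2020] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *PODS*, 2020.

[Chen *et al.*, 2016] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[Darmasubramanian *et al.*, 2026] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. In *ICLR*, 2026.

[Feige, 1998] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[Fikioris *et al.*, 2024] G. Fikioris, R. Kleinberg, Y. Kolumbus, R. Kumar, Y. Mansour, and É. Tardos. Learning in budgeted auctions with spacing objectives. arXiv:2411.04843, 2024.

[Gast *et al.*, 2012] N. Gast, B. Gaujal, and J.-Y. Le Boudec. Mean field for Markov decision processes: From discrete to continuous optimization. *IEEE Transactions on Automatic Control*, 57(9), 2012.

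[Halman *et al.*, 2009] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3), 2009.

[Heymann *et al.*, 2023] B. Heymann, A. Gilotte, and R. Chan-Renous. Repeated bidding with dynamic value. arXiv:2308.01755, 2023.

[Heymann and Sakhi, 2026] B. Heymann and O. Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.

[Lim *et al.*, 2023] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *Journal of Artificial Intelligence Research*, 77, 2023.

[Liu, 2026] Y. Liu. A PTAS for non-adaptive stochastic top-k sum under general combinatorial constraints. arXiv:2609.03685, 2026.

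[Maehara *et al.*, 2018] T. Maehara, A. Narita, J. Baba, and T. Kawabata. Optimal bidding strategy for brand advertising. In *IJCAI*, 2018.

[Miltersen *et al.*, 1998] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

[Segev and Singla, 2021] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.

[Sviridenko, 2004] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1), 2004.

[Zhou *et al.*, 2008] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *WINE*, 2008.
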